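# Limits of Minimizing Group Walk Centrality: An 8/9 Oracle Barrier, Its Tightness on Diffuse Graphs, and Unique-Games Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

The group walk centrality $H(S)$ is the mean time for a stationary random walk to hit a vertex set $S$. Xia, Xu, Zhang, and Zhang showed that choosing $k$ vertices greedily, guided by $(1\pm\epsilon)$-estimates of marginal gains, secures about $1-1/e$ of the optimal reduction of $H$ below its best single-vertex value. In this paper, we bound how far this guarantee can be raised on weighted graphs. We first consider algorithms that see only the degrees and such estimates, with worst-case errors. They need $e^{\Omega(\epsilon^2k)}$ queries to exceed $8/9+\epsilon$ of the optimal reduction, or to beat a factor $2-\epsilon$ on the optimal value. We then show that both constants are asymptotically exact on diffuse graphs, where the walk centrality of each vertex is at most about the reciprocal of its stationary probability. This class contains the hard instances. On it, for large $k$ and small $\epsilon$, a polynomial-time algorithm using the same estimates approaches $8/9$ in expectation, and a variant approaches the factor $2$ up to a vanishing additive term. Finally, under the Unique Games Conjecture, the ratios $0.957$ and $1.16$ are NP-hard to attain even when the whole graph is given.

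## 1 Introduction

Hitting times give a natural way to judge how accessible a group of vertices is. Xia, Xu, Zhang, and Zhang [1] define the group walk centrality (GWC) of a set $S$ as $H(S)=\sum_v\pi_vH_{vS}$. Here $\pi$ is the stationary distribution and $H_{vS}$ is the hitting time from $v$ to $S$. Their problem MinGWC asks for a set $S^*$ of $k$ vertices with the smallest value $H^*=H(S^*)$.

They prove that MinGWC is NP-hard. They measure a solution by its *reduction*
$$\Gamma(S)=H(\{u^*\})-H(S),\qquad \Gamma^*=\Gamma(S^*),$$
where $u^*$ is the best single vertex. Their greedy algorithm achieves $\Gamma(S)\ge(1-\frac{k}{k-1}\frac1e)\Gamma^*$. Its fast version keeps this guarantee up to terms in $\epsilon$. That version consults the graph only through two estimators, ApproxHK and ApproxDelta, which return walk centralities and marginal gains with small relative error.

**Motivations.** For general monotone submodular functions, $1-1/e$ is the limit both for polynomially many value queries [2] and, unless P = NP, for polynomial time [3]. Those lower bounds do not apply to GWC, which has much more structure. The NP-hardness proof in [1] does not even exclude an approximation scheme. This leaves two questions. How much can a better selection rule extract from the same estimates? How much can any efficient algorithm achieve?

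**Contributions.** Write $H_v=H(\{v\})$, and call a graph *$\eta$-diffuse* if $\pi_vH_v\le1+\eta$ for every vertex $v$. Our results are as follows.

- We prove an unconditional lower bound for algorithms that see only degrees and estimates with worst-case relative error $\epsilon$. Exceeding $(8/9+\epsilon)\Gamma^*$, or going below $(2-\epsilon)H^*$, takes $e^{\Omega(\epsilon^2k)}$ queries, even on weighted $(4/k)$-diffuse graphs (Theorem 3.2).
- We match both constants on $\eta$-diffuse graphs when $\gamma=\epsilon+\sqrt\eta+k^{-1/3}$ is small. A polynomial-time algorithm in the same model achieves $\mathbb E\,\Gamma(S)\ge(8/9-O(\gamma))\Gamma^*$. A variant achieves $\mathbb E\,H(S)\le2H^*+O(\gamma)(1+H^*)$ (Theorem 4.4).
- Assuming the Unique Games Conjecture, we show that it is NP-hard to achieve $0.957\,\Gamma^*$ or $1.16\,H^*$ on explicitly given weighted diffuse graphs (Theorem 5.3). A proof of the conjecture was recently announced [4].

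The lower bounds apply to MinGWC in general. The matching upper bounds are proved only for diffuse graphs.

## 2 Preliminaries

In this section, we collect the facts about GWC that we need, and we introduce the oracle model and the graphs used in the lower bounds.

### 2.1 Notations

Let $\mathcal G=(V,E,w)$ be a connected, loopless, weighted undirected graph on $n>k\ge2$ vertices. It has Laplacian $L$, degree vector $\mathbf d$, degree matrix $D$, and transition matrix $P$. Put $d=\sum_vd_v$, so that $\pi=\mathbf d/d$. Recall that $L\preceq2D$. Let $\sigma_2$ be the second smallest eigenvalue of $D^{-1/2}LD^{-1/2}$.

We write $S+v$ and $S-v$ for insertion and deletion, $e_v$ for a basis vector, and $\mathbf 1_S$ for an indicator vector. An *$\epsilon$-approximation* of $x\ge0$ is a number in $[(1-\epsilon)x,(1+\epsilon)x]$.

### 2.2 Group Walk Centrality

For nonempty $S$, let $L_{-S}$ be $L$ without the rows and columns in $S$. Let $G_S$ be its inverse, padded with zeros. Then $h_S=G_S\mathbf d$ has entries $H_{vS}$, and $R_{vS}=G_S[v,v]$ is the resistance between $v$ and $S$. This resistance decreases as $S$ grows and is at least $1/d_v$ for $v\notin S$. Moreover, $0\le G_S[u,v]\le R_{vS}$.

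From [1] we take that $H$ is decreasing and supermodular, that $d\,H(S)=\mathbf d^\top G_S\mathbf d$, and that
$$H_v=d\,(e_v-\pi)^\top L^\dagger(e_v-\pi),\qquad \Delta(v,S):=H(S)-H(S+v)=\frac{H_{vS}^2}{d\,R_{vS}}\quad(v\notin S).\tag{1}$$
For $v\in S$ we have $\Delta(v,S)=0$. Completing the square gives
$$d\,H(S)=\max\{2\mathbf d^\top x-x^\top Lx:\ x=0\text{ on }S\}.\tag{2}$$

**Lemma 2.1.** *Let $\emptyset\ne S\subsetneq V$ and $A=V\setminus S$, and let $w(S,A)$ be the weight of the cut. Then $H(S)\ge d\,\pi(A)^2/w(S,A)$. If every vertex of $A$ steps into $S$ with probability at least $p$, then $H(S)\le\pi(A)/p$.*

*Proof.* For the first bound, use the best multiple of $\mathbf 1_A$ in (2). For the second, compare the hitting time with a geometric variable. ∎

**Definition 2.2 (Oracle model).** An algorithm receives $V$, $k$, and the degrees. It may adaptively query nonempty sets $S$. An *$\epsilon$-oracle* replies with arbitrary $\epsilon$-approximations of $H(S)$ and, for all $v$, of $H_{vS}$, $R_{vS}$, and $\Delta(v,S)$.

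### 2.3 Diffuse Graphs and Hub Graphs

The numbers $\pi_vH_v$ sum to the Kemeny constant [1], and Lemma 2.1 gives $\pi_vH_v\ge(1-\pi_v)^2$. The next lemma bounds them from above, in the spirit of von Luxburg, Radl, and Hein [5].

**Lemma 2.3.** *Every vertex satisfies $\pi_vH_v\le1+\max_uP[u,v]/\sigma_2$. In particular, an unweighted graph with minimum degree $d_{\min}$ is $1/(\sigma_2d_{\min})$-diffuse.*

*Proof.* Let $(\sigma_i,\phi_i)$ be orthonormal eigenpairs of the normalized Laplacian. Then $\pi_vH_v=\sum_{i\ge2}\phi_{iv}^2/\sigma_i$ [1]. Substitute $1/\sigma=(2-\sigma)+(1-\sigma)^2/\sigma$. The first part contributes at most $1+P[v,v]=1$. The second contributes at most $P^2[v,v]/\sigma_2\le\max_uP[u,v]/\sigma_2$. ∎

Let $Q$ be a symmetric stochastic matrix with zero diagonal on a set $Y$ of size $N$. Its largest entry $q_{\max}$ is at least $1/N$. Let $\mathcal G(Q,0)$ be the graph with weights $Q$. For $\beta>0$, obtain $\mathcal G(Q,\beta)$ by adding a *hub* joined to every vertex of $Y$ with weight $\beta$.

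**Lemma 2.4.** *For $\beta\in\{1/2,1\}$ and $N\ge10$, the graph $\mathcal G(Q,\beta)$ is $3q_{\max}$-diffuse, its hub is $u^*$, and*
$$H_{u^*}=\frac{(1+\beta)^2}{\beta(1+2\beta)}.$$

*Proof.* Every vertex of $Y$ hits the hub in mean time $(1+\beta)/\beta$, and $\pi(Y)=(1+\beta)/(1+2\beta)$. This gives the formula, whose value is at most $9/4$. Every $v\in Y$ has $H_v\ge N(1-1/N)^2>8$, so the hub is $u^*$. It satisfies $\pi_{u^*}H_{u^*}=\pi(Y)^2<1$.

Deleting the hub from the normalized Laplacian leaves $I-Q/(1+\beta)$. Interlacing gives $\sigma_2\ge\beta/(1+\beta)\ge1/3$. Now apply Lemma 2.3 to the vertices of $Y$. ∎

## 3 Lower Bound for Algorithms Based on Estimates

In this section, we hide a bipartition from the oracle. The method follows Feige, Mirrokni, and Vondrák [6, 7]. Here the hidden object must be a graph, and even very small marginal gains must be reported with small relative error.

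Let $N$ be even. Choose $\chi\in\{\pm1\}^Y$ uniformly subject to $\sum_v\chi_v=0$, and put
$$Q_\chi=(\mathbf 1\mathbf 1^\top-\chi\chi^\top)/N.$$
This is the complete bipartite graph between the two sign classes. We use $\mathcal G(Q_\chi,\beta)$ with $\beta\in\{0,1\}$, whose degrees do not depend on $\chi$. Set $\chi=0$ at the hub and write $\chi(S)=\sum_{v\in S}\chi_v$. Call $S$ *balanced* if $|\chi(S)|\le\epsilon N/100$.

The matrix $\bar L=L-\chi\chi^\top/N$ does not depend on $\chi$. It is the Laplacian obtained by giving all pairs in $Y$ weight $1/N$. For a query $S$, let $\bar G$ be the padded inverse of $\bar L_{-S}$, and put $\bar h=\bar G\mathbf d$. The entries of $\bar h$ are the hitting times of a reference walk in which every step ending in $Y$ lands uniformly on $Y$.

**Lemma 3.1.** *Let $0<\epsilon<1$ and $\epsilon N\ge450$. If $S$ is nonempty and balanced, then for all $v\notin S$,*
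$$|H_{vS}-\bar h_v|\le\tfrac{\epsilon}{10}\bar h_v,\qquad |R_{vS}-\bar G[v,v]|\le\tfrac{\epsilon}{10}\bar G[v,v].$$
*Hence the reply computed from $\bar h$ and $\bar G$ is valid for an $\epsilon$-oracle.*

*Proof.* Put $A=Y\setminus S$ and $z=\bar G\chi$. The Sherman–Morrison formula gives
$$G_S=\bar G-\frac{zz^\top}{N+\chi^\top\bar G\chi},\tag{3}$$
where the denominator is at least $N$. If $A$ is empty, then $z=0$, so assume it is not.

Fix $v\notin S$. The equations $(\bar L\bar Ge_v)_u=\mathbf 1_{u=v}$ for $u\in A$ show that
$$\bar G[u,v]=g_v+\frac{\mathbf 1_{u=v}}{1+\beta}\qquad(u\in A)$$
for some $g_v\ge0$. Of a unit current injected at $v$, at most one unit flows from $A$ into $S\cap Y$. Hence $g_v|A||S\cap Y|\le N$. We also have
$$|\chi(A)|=|\chi(S)|\le\min\{|A|,|S\cap Y|\}\le2|A||S\cap Y|/N.$$
Therefore $g_v|\chi(A)|\le2$, and $z_v=g_v\chi(A)+\chi_v/(1+\beta)$ satisfies $|z_v|\le3$.

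The vector $\bar h$ has a constant value $\bar h_A$ on $A$, so $z^\top\mathbf d=\bar h_A\chi(A)$. If $v$ is the hub, the first-step equations give $\bar h_A=\bar h_v+1/2$. Thus $\bar h_A\le2\bar h_v$ in all cases. By (3),
$$|H_{vS}-\bar h_v|\le6\bar h_v|\chi(S)|/N\le0.06\,\epsilon\bar h_v.$$

The error in the resistance is at most $z_v^2/N$. For $v\in A$, this is at most $9/N\le0.04\,\epsilon\bar G[v,v]$, because $\bar G[v,v]\ge1/2$. For the hub, it is at most $2g_v|\chi(S)|/N\le0.02\,\epsilon\bar G[v,v]$, because $g_v\le\bar G[v,v]$.

The last assertion follows from $H(S)=\pi^\top h_S$ and (1). ∎

**Theorem 3.2.** *Let $0<\epsilon<1$ and $k\ge1+225/\epsilon$. Consider a randomized algorithm that makes at most $M$ queries and returns a nonempty set $S$ of at most $k$ vertices. For each statement below, there are a $(4/k)$-diffuse graph with $n\le2k$ and an $\epsilon$-oracle for which the statement holds with probability at least*
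$$1-2(M+1)\exp\!\big(-\epsilon^2(k-1)/10^4\big).$$

1. *$\Gamma(S)\le(8/9+\epsilon)\Gamma^*$.*
2. *$H(S)\ge(2-\epsilon)H^*$, where $H^*=1/2$.*

*Proof.* For the first statement take $\beta=1$ and $N=2(k-1)$. For the second take $\beta=0$ and $N=2k$. The first graph is $(4/k)$-diffuse by Lemma 2.4. The second has $\sigma_2=1$, so Lemma 2.3 applies.

The oracle gives the reference reply on balanced sets and the exact reply otherwise. Fix the algorithm's random bits and run it on reference replies alone. Its queries and its output form at most $M+1$ sets that do not depend on $\chi$. By Hoeffding's inequality for sampling without replacement, each is unbalanced with probability at most $2\exp(-\epsilon^2N/20000)$. When all are balanced, the true run coincides with this run. By averaging, some fixed $\chi$ makes the output balanced with the stated probability.

It remains to evaluate a balanced output. Put $q=|S\cap Y|/N$.

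For $\beta=1$ we have $H_{u^*}=4/3$. The hub together with one sign class has GWC $1/3$, so $\Gamma^*\ge1$. The reference value of $S+u^*$ is $\frac43\cdot\frac{1-q}{1+q}$, and $q\le\frac12+\frac1N$. Lemma 3.1 gives
$$H(S)\ge H(S+u^*)\ge\Big(1-\frac\epsilon{10}\Big)\Big(\frac49-\frac2N\Big)\ge\frac49-\epsilon.$$
Hence $\Gamma(S)\le8/9+\epsilon$.

For $\beta=0$, one sign class attains $H^*=1/2$. The reference value of $S$ is $(1-q)/q\ge1$, so $H(S)\ge1-\epsilon/10$. ∎

The bound is superpolynomial whenever $\epsilon^2k/\log k\to\infty$. ApproxDelta solves on the order of $\epsilon^{-2}\log n$ linear systems, while $n$ systems yield the whole inverse. On these graphs, the theorem therefore covers every accuracy at which the estimator uses $o(n)$ systems.

The theorem limits what follows from the estimator's accuracy guarantee. It does not restrict algorithms that exploit the distribution of the errors or read the edges. Section 5 covers those.

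## 4 A Matching Algorithm for Diffuse Graphs

In this section, we attain both constants of Theorem 3.2 on diffuse graphs. The algorithm keeps a selection probability for each vertex and updates it from marginal gains. It measures the gains at *half* the current odds when maximizing the reduction, and at *twice* the current odds when minimizing the value. Taking gradients away from the current solution is a form of non-oblivious search [8, 9].

Throughout this section, $\mathcal G$ is $\eta$-diffuse and
$$\gamma=\epsilon+\sqrt\eta+k^{-1/3}$$
is below a sufficiently small absolute constant. All constants in $O(\cdot)$ are absolute. We scale the weights so that $d=1$, and hence $\mathbf d=\pi$. Since $\mathbf 1^\top L=0$ and $L\preceq2D$, every vector $x$ satisfies
$$\sum_v\frac{(\pi-Lx)_v^2}{\pi_v}=1+x^\top LD^{-1}Lx\le1+2x^\top Lx.\tag{4}$$

The vector $\pi-Lh_S$ vanishes outside $S$. For $v\notin S$ we have $h_{S+v}=h_S-(H_{vS}/R_{vS})G_Se_v$, because both sides vanish on $S+v$ and solve the same equations elsewhere. Thus
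$$(\pi-Lh_{S+v})_v=H_{vS}/R_{vS}.\tag{5}$$

### 4.1 A Seed Set

Let $T$ consist of $t=\lceil k^{2/3}\rceil$ vertices of largest degree. Put $U=V\setminus T$ and $\theta=(1+4\gamma)^2$. Let $X^*$ minimize $H(T\cup X)$ over $X\subseteq U$ with $|X|\le k-t$.

**Lemma 4.1.** *The following statements hold.*

1. *$1\le\pi_vR_{vS}\le\theta$ whenever $S\supseteq T$ and $v\notin S$.*
2. *$\Gamma(T)\ge0$ and $\Gamma(T\cup X^*)\ge(1-O(\gamma))\Gamma^*$.*
3. *$H(T\cup X^*)\le H^*+O(\gamma)(1+H^*)$.*

*Proof.* On vectors with sum zero, use the inner product given by $L^\dagger$, so that $\|e_v-\pi\|^2=H_v$. The vectors $b_v=Le_v/\pi_v$ have squared norm $1/\pi_v$ and pairwise nonpositive inner products. Also $\langle b_v,e_v-\pi\rangle=(1-\pi_v)/\pi_v$, so
$$\|e_v-\pi-b_v\|^2=H_v-1/\pi_v+2\le\eta/\pi_v+2.$$
Let $p=\min_{v\in T}\pi_v\le1/t$, and let $\nu$ be the uniform distribution on $T$. Averaging over $v\in T$ gives
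$$\|\nu-\pi\|\le\sqrt{\frac1{tp}}+\sqrt{\frac{\eta+2/t}{p}}\le\frac{3\gamma}{\sqrt p}.$$

If $x$ vanishes on $T$ and $z$ is a probability vector, then
$$2z^\top x-x^\top Lx=2(z-\nu)^\top x-x^\top Lx\le\|z-\nu\|^2.$$
Maximizing over $x$ yields $z^\top G_Tz\le\|z-\nu\|^2$. For $z=e_v$ with $v\in U$, we have $\pi_v\le p$, and so
$$\sqrt{\pi_vR_{vT}}\le\sqrt{1+\eta}+3\gamma\le1+4\gamma.$$
This proves the first statement.

For $z=\pi$ we obtain $H(T)\le9\gamma^2/p$. If $u^*\notin T$, then $H_{u^*}\ge(1-p)^2/p\ge H(T)$. If $u^*\in T$, then $H_{u^*}\ge H(T)$ by monotonicity. So $\Gamma(T)\ge0$.

The function $X\mapsto\Gamma(X+u^*)$ is monotone and submodular. It vanishes at the empty set and is at least $\Gamma^*$ at $S^*$. Some subset of $S^*$ of size $k-t-1$ therefore has value at least $\frac{k-t-1}{k}\Gamma^*$. Adding $u^*$ and $T$ to this subset proves the second statement.

For the third, let $S\supseteq T$. By (1), (5), the first statement, and (4),
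$$\sum_{v\in S\setminus T}\Delta(v,S-v)\le\theta\sum_v\frac{(\pi-Lh_S)_v^2}{\pi_v}\le\theta\,(1+2H(S)).$$
Start from $S=T\cup S^*$. While $|S|>k$, delete the vertex of $S\setminus T$ whose removal costs least. Each deletion multiplies $1+2H(S)$ by at most $1+2\theta/(k-t)$. There are at most $t$ deletions, so the total factor is $1+O(\gamma)$. ∎

### 4.2 Random Groups as Leaks

For $\omega\in[0,\infty)^U$, let $S_\omega$ contain $T$ and, independently, each $v\in U$ with probability $\omega_v/(1+\omega_v)$. Thus $\omega_v$ is the odds of selecting $v$. For $c\in[0,\infty)^U$, define
$$\Psi(c)=\pi_U^\top\big(L_{-T}+\operatorname{diag}c\big)^{-1}\pi_U.$$
This function decreases in each coordinate. Electrically, $c_v$ is a leak from $v$ to the ground. Replacing many small traps by a leak is a classical idea in homogenization [10]. We need the following finite version.

**Lemma 4.2.** *Let $m=\mathbb E\,h_{S_\omega}$. There are numbers $c_v\in[\pi_v\omega_v/\theta,\ \pi_v\omega_v]$ such that $(\pi-Lm)_v=c_vm_v$ for all $v\in U$. Consequently, $\mathbb E\,H(S_\omega)=\Psi(c)$.*

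*Proof.* The set $S=S_\omega-v$ is independent of whether $v$ is selected. By (5),
$$(\pi-Lm)_v=\frac{\omega_v}{1+\omega_v}\,\mathbb E\frac{H_{vS}}{R_{vS}},\qquad m_v=\frac{\mathbb E\,H_{vS}}{1+\omega_v}>0.$$
Lemma 4.1 places $1/R_{vS}$ in $[\pi_v/\theta,\pi_v]$, which gives the bounds on $c_v$. Hence $(L_{-T}+\operatorname{diag}c)\,m_U=\pi_U$, and $\pi^\top m=\Psi(c)$. ∎

### 4.3 Comparison with an Arbitrary Group

Fix $s\in\{1/2,2\}$ and $y\in[0,1)^U$, and let $\omega_v=y_v/(1-y_v)$. Write
$$F(X)=H(T)-H(T\cup X),\qquad \bar H(y)=\mathbb E\,H(S_\omega),\qquad \bar F(y)=H(T)-\bar H(y).$$
Let $m=\mathbb E\,h_{S_{s\omega}}$, and define a direction $a=a(y)\in\mathbb R^U$ by
$$a_v=\kappa_v\pi_vm_v^2,\qquad \kappa_v=\begin{cases}1+\omega_v,&s=1/2,\\ 2(1+\omega_v)^2,&s=2.\end{cases}\tag{6}$$
The next lemma is the source of both constants.

**Lemma 4.3.** *Let $X\subseteq U$. For $s=1/2$, we have $a^\top y=O(\bar F(y))$ and*
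$$F(X)\le\big(\tfrac98+O(\gamma)\big)\bar F(y)+a^\top(\mathbf 1_X-y).$$
*For $s=2$, we have $a^\top y=O(1+\bar H(y))$ and*
$$H(T\cup X)\ge\tfrac12\bar H(y)-O(\gamma)\big(1+\bar H(y)\big)-a^\top(\mathbf 1_X-y).$$

*Proof.* Let $c$ be the vector given by Lemma 4.2 for the odds $s\omega$. Diagonalizing $L_{-T}^{-1/2}(\operatorname{diag}c)L_{-T}^{-1/2}$ gives numbers $\alpha_i,\lambda_i\ge0$ with
$$\psi(\tau):=\Psi(\tau c)=\sum_i\frac{\alpha_i}{1+\tau\lambda_i},\qquad Z:=\sum_{v\in U}c_vm_v^2=-\psi'(1)=\sum_i\frac{\alpha_i\lambda_i}{(1+\lambda_i)^2}.$$
Here $\psi(0)=H(T)$ and $\psi(1)=\pi^\top m=m^\top Lm+Z$. The leak vector for the odds $\omega$ is coordinatewise at least $c/(s\theta)$, so
$$\bar H(y)\le\psi\big(1/(s\theta)\big).\tag{7}$$
Let $\delta$ be any vector that vanishes on $T$ and equals $m$ on $X$. Using $x=m-\delta$ in (2) gives
$$H(T\cup X)\ge\psi(1)+Z-2\sum_{v\in U}c_vm_v\delta_v-\delta^\top L\delta.\tag{8}$$

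*The case $s=1/2$.* Take $\delta=0$ outside $X$. Since $\delta\ge0$ and the off-diagonal entries of $L$ are nonpositive, $\delta^\top L\delta\le\sum_{v\in X}\pi_vm_v^2$. Also $2c_v\le\pi_v\omega_v$. Hence (8) gives $H(T\cup X)\ge\psi(1)+Z-a^\top\mathbf 1_X$, that is,
$$F(X)\le\big[\psi(0)-\psi(1)+Z\big]+\big(a^\top y-2Z\big)+a^\top(\mathbf 1_X-y).\tag{9}$$
The identity $9(1+\lambda)^2-4(2+\lambda)(1+2\lambda)=(1-\lambda)^2$ shows that
$$\psi(0)-\psi(1)+Z=\sum_i\alpha_i\frac{\lambda_i(2+\lambda_i)}{(1+\lambda_i)^2}\le\frac98\sum_i\alpha_i\frac{2\lambda_i}{1+2\lambda_i}=\frac98\big(\psi(0)-\psi(2)\big).$$
By termwise comparison, convexity of $\psi$, and (7),
$$Z\le\psi(0)-\psi(2)\le\theta\big(\psi(0)-\psi(2/\theta)\big)\le\theta\bar F(y).$$
Finally, $a^\top y=\sum_v\pi_v\omega_vm_v^2\le2\theta Z$. These bounds and (9) prove both claims.

*The case $s=2$.* Take $\delta_v=-c_vm_v/(2\pi_v)$ on $U\setminus X$, and use $L\preceq2D$ in (8). This gives
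$$H(T\cup X)\ge\psi(1)+Z'-\sum_{v\in X}2\pi_v\Big(1+\frac{c_v}{2\pi_v}\Big)^2m_v^2,\qquad Z':=\sum_{v\in U}c_v\Big(1+\frac{c_v}{2\pi_v}\Big)m_v^2.$$
Since $\omega_v/\theta\le c_v/(2\pi_v)\le\omega_v$, the sum over $X$ is at most $a^\top\mathbf 1_X$, and $a^\top y\le\theta^2Z'$. Thus
$$H(T\cup X)\ge\psi(1)-(\theta^2-1)Z'-a^\top(\mathbf 1_X-y).$$
By (4), $Z'\le Z+\frac12+m^\top Lm=\psi(1)+\frac12$. Monotonicity of $H$ gives $\psi(1)\le\bar H(y)$. Inequality (7) gives $\bar H(y)\le\psi(1/(2\theta))\le2\theta\psi(1)$. Both claims follow. ∎

### 4.4 The Algorithm

By Lemma 4.3, it suffices to make $a^\top(\mathbf 1_{X^*}-y)$ small on average. We do this by online gradient ascent [11] on
$$\mathcal Y=\Big\{y\in[0,1-k^{-1/3}]^U:\ \sum_vy_v\le k-t\Big\}.$$
We then use randomized pipage rounding [12]. Without evaluating $F$, it turns $y\in\mathcal Y$ into a set $X$ with $|X|\le k-t$. Since $F$ is submodular, it guarantees $\mathbb E\,F(X)\ge\bar F(y)$.

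> **Algorithm 1: OddsAscent$(k,s)$**
>
> **Input:** the degrees, an $\epsilon$-oracle, an integer $k$, and $s\in\{1/2,2\}$.
> **Output:** a set of $k$ vertices.
>
> 1. Query $T$, and let $\hat B$ be the largest estimated marginal gain.
> 2. Set $C=4k^{2/3}\hat B$, $J=k^2n^4$, and $y^1=0$.
> 3. For $j=1,\dots,J$:
>    - Compute $\omega$ and $\kappa$ from $y^j$.
>    - Draw and query two independent copies $S',S''$ of $S_{s\omega}$.
>    - From the estimated gains, set $\hat a^j_v=\kappa_v\big(\hat\Delta(v,S')\,\hat\Delta(v,S'')\big)^{1/2}$ for $v\in U$.
>    - Let $y^{j+1}$ be the Euclidean projection of $y^j+\hat a^j/(C\sqrt J)$ onto $\mathcal Y$.
> 4. Choose $j\le J$ uniformly and round $y^j$ to a set $X$.
> 5. Return $T\cup X$, extended arbitrarily to $k$ vertices.

**Theorem 4.4.** *There is an absolute constant $\gamma_0>0$ with the following property. Let $\mathcal G$ be $\eta$-diffuse, and let $\gamma=\epsilon+\sqrt\eta+k^{-1/3}\le\gamma_0$. Against every $\epsilon$-oracle, Algorithm 1 uses $O(k^2n^4)$ queries and polynomially many arithmetic operations. Its output $S$ satisfies*
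$$\mathbb E\,\Gamma(S)\ge\big(\tfrac89-O(\gamma)\big)\Gamma^*\quad\text{for }s=\tfrac12,$$
$$\mathbb E\,H(S)\le2H^*+O(\gamma)(1+H^*)\quad\text{for }s=2.$$

*Proof.* Let $B=\max_v\Delta(v,T)$. Then $B\le F(X^*)$, and also $B\le H(T)\le\sum_v\pi_vR_{vT}\le\theta n$.

By supermodularity and $\kappa_v\le2k^{2/3}$, every entry of $\hat a^j$ lies in $[0,C]$. Put $y^*=(1-k^{-1/3})\mathbf 1_{X^*}\in\mathcal Y$. Projection does not increase the distance to $y^*$. Expanding the squared distances and telescoping gives
$$\frac1J\sum_{j=1}^J(\hat a^j)^\top(y^*-y^j)\le\frac{nC}{\sqrt J}=O(\gamma B/n).\tag{10}$$

By (1) and Lemma 4.1, $\sqrt{\Delta(v,S')}$ lies between $\sqrt{\pi_v/\theta}\,H_{vS'}$ and $\sqrt{\pi_v}\,H_{vS'}$. Whatever errors the oracle chooses, $\hat a^j_v$ is therefore within a factor $1\pm O(\gamma)$ of $\kappa_v\pi_vH_{vS'}H_{vS''}$. Conditioned on the past, this last quantity has mean $a_v(y^j)$.

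Let $y$ be the iterate chosen in Step 4, and let $a=a(y)$. Taking expectations in (10) yields
$$(1-O(\gamma))\,\mathbb E\,a^\top\mathbf 1_{X^*}\le(1+O(\gamma))\,\mathbb E\,a^\top y+O(\gamma B/n),$$
and hence
$$\mathbb E\,a^\top(\mathbf 1_{X^*}-y)\le O(\gamma)\big(\mathbb E\,a^\top y+B/n\big).$$

For $s=1/2$, Lemma 4.3 now gives $\mathbb E\,\bar F(y)\ge(8/9-O(\gamma))F(X^*)$. Since $\Gamma(T)\ge0$,
$$\mathbb E\,\Gamma(S)\ge\Gamma(T)+\mathbb E\,\bar F(y)\ge\big(\tfrac89-O(\gamma)\big)\Gamma(T\cup X^*).$$
For $s=2$, it gives
$$\mathbb E\,H(S)\le\mathbb E\,\bar H(y)\le(2+O(\gamma))H(T\cup X^*)+O(\gamma).$$
Lemma 4.1 completes both cases. ∎

Let $k\to\infty$ and $\epsilon,\eta\to0$, with $\eta\ge4/k$ and $\epsilon^2k/\log k\to\infty$. By Theorems 3.2 and 4.4, the best reduction ratio attainable on $\eta$-diffuse graphs with polynomially many queries tends to exactly $8/9$. Among those graphs with $H^*\ge1/2$, the best value ratio tends to exactly $2$. The condition $H^*\ge1/2$ holds whenever no $k$ vertices carry more than half of the stationary mass.

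## 5 Hardness of Approximating the MinGWC Problem

In this section, the algorithm may read the entire graph. We use the Max-$r$-Cut construction of Khot, Kindler, Mossel, and O'Donnell [13], with a soundness argument following Austrin, Khot, and Safra [14]. Bounding a hitting time requires more than a large cut, so we track the probability of crossing the cut from each vertex.

### 5.1 A Gap Problem

A unique game is a bipartite graph on $W\cup W'$ with a permutation of $[\ell]$ on each edge. A labeling of the vertices satisfies an edge if the permutation maps the label in $W$ to the label in $W'$. The value of the game is the largest fraction of edges that one labeling satisfies.

The Unique Games Conjecture [15, 4] states that for every $\delta>0$ there is an $\ell$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$. All vertices of $W$ may be assumed to have the same degree [16].

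Fix $r\ge3$, and let $\Phi$ be the standard normal distribution function. Let $\Lambda_r(x)$ be the probability that two standard normal variables with correlation $-1/(r-1)$ are both at most $\Phi^{-1}(x)$. Its derivative is $2\Phi\big(\sqrt{r/(r-2)}\,\Phi^{-1}(x)\big)$, so $\Lambda_r$ is convex and $2$-Lipschitz.

Let $K$ be the Markov operator on $[r]^\ell$ that replaces each coordinate independently by a uniformly random different symbol. Inner products below use the uniform probability measure. For $g:[r]^\ell\to[0,1]$, the degree-$\kappa$ influence of coordinate $i$ is the squared Fourier weight on characters that involve $i$ and at most $\kappa$ coordinates. Each influence is convex in $g$ and at most $1$. Their sum is at most $\kappa$.

We use the following case of a theorem of Dinur, Mossel, and Regev [17].

> For every $\xi'>0$ there are $\tau>0$ and $\kappa$, independent of $\ell$, such that every $g:[r]^\ell\to[0,1]$ whose degree-$\kappa$ influences are all below $\tau$ satisfies $\langle g,Kg\rangle\ge\Lambda_r(\mathbb Eg)-\xi'$.

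**Lemma 5.1.** *Assume the Unique Games Conjecture, and fix $r\ge3$ and a rational $\xi\in(0,1/4]$. Consider symmetric stochastic matrices $Q$ on a set $Y$ with zero diagonal, entries at most $\xi^2$, and second largest eigenvalue at most $1-\xi/4$. It is NP-hard to distinguish the following cases.*

- ***Yes.*** *There are a set $I$ of density $1/r$ and a set $Y_{\rm bad}$ of density at most $\xi$ such that, for $v\notin Y_{\rm bad}$, we have $Q(v,I)\le\xi$ if $v\in I$ and $Q(v,I)\ge(1-\xi)/(r-1)$ if $v\notin I$.*
- ***No.*** *Every set $X\subseteq Y$ of density $x$ satisfies $\langle\mathbf 1_X,Q\mathbf 1_X\rangle\ge\Lambda_r(x)-\xi$.*

*Proof.* Take $\tau$ and $\kappa$ for $\xi'=\xi/4$, and choose $\delta\le\min\{\xi^2/4,\ \xi\tau^2/(16\kappa)\}$.

Define a chain $Q_0$ on $W\times[r]^\ell$. From $(v,a)$, follow a random edge to $z\in W'$ and a random edge back to $v'\in W$. Permute the coordinates of $a$ along both edges, and apply $K$ at $z$. This chain is symmetric because $W$ is regular.

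Let $Q_1$ jump to a uniform state with probability $\xi/4$ and follow $Q_0$ otherwise. Let $Q$ be the tensor product of $Q_1$ with the walk on a complete graph with $1+\lceil\xi^{-2}\rceil$ vertices. Then $Q$ has the required diagonal, entries, and eigenvalues, and its size is polynomial.

Suppose a labeling satisfies a fraction $1-\delta$ of the edges. Let $I$ contain all copies of the states $(v,a)$ for which $a$ has symbol $1$ at the label of $v$. Call $v$ bad if the two edges followed from $v$ include a violated one with probability above $\xi/2$. By Markov's inequality, at most a fraction $4\delta/\xi\le\xi$ of $W$ is bad. Let $Y_{\rm bad}$ contain the states over bad vertices.

From any other state, with probability at least $1-\xi$, the step follows $Q_0$ along two satisfied edges. The labeled coordinate then changes to a uniformly random different symbol. This gives the Yes case.

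Now suppose the value is at most $\delta$. Given $X$ of density $x$, let $f_v(a)$ be the fraction of copies of $(v,a)$ that lie in $X$. The nontrivial eigenvalues of the complete graph have absolute value at most $\xi^2$, so
$$\langle\mathbf 1_X,Q\mathbf 1_X\rangle\ge\langle f,Q_0f\rangle-\xi/4-\xi^2.$$
Let $g_z$ be the average of the permuted functions $f_v$ over the edges at $z$. With $z$ drawn in proportion to its degree, $\langle f,Q_0f\rangle=\mathbb E_z\langle g_z,Kg_z\rangle$.

Let $p$ be the probability that $g_z$ has a degree-$\kappa$ influence of at least $\tau$, and label each such $z$ by an influential coordinate. By convexity, on at least a fraction $\tau/2$ of its edges the matching coordinate of $f_v$ has influence at least $\tau/2$. Each $f_v$ has at most $2\kappa/\tau$ such coordinates. Labeling $v$ by a random one satisfies an expected fraction at least $p\tau^2/(4\kappa)$ of the edges. Hence $p\le\xi/4$.

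The quoted theorem and convexity of $\Lambda_r$ now give $\langle f,Q_0f\rangle\ge\Lambda_r(x)-\xi/2$. This gives the No case. ∎

### 5.2 The Hardness Factors

**Lemma 5.2.** *We have $\Lambda_3(1/3)>0.0462$ and $\Lambda_5(1/5)>0.022$.*

*Proof.* In this proof, $\pi$ denotes the usual constant. Put $b=\Phi^{-1}(1/r)^2$, which is $0.1855\ldots$ for $r=3$ and $0.7083\ldots$ for $r=5$. The derivative of the bivariate normal distribution function with respect to the correlation is its density. Therefore
$$\Lambda_r(1/r)=\frac1{r^2}-\frac1{2\pi}\int_0^{\arcsin\frac1{r-1}}\exp\Big(-\frac b{1-\sin\varphi}\Big)\,d\varphi.$$
Differentiating twice shows that the integrand is concave where $b(1+\sin\varphi)\le(2+\sin\varphi)(1-\sin\varphi)$. This holds throughout, since $\sin\varphi\le1/2$ and $b<5/6$.

The integral is thus at most the length of the interval times the midpoint value. At the midpoint, $b/(1-\sin\varphi)$ exceeds $0.25$ for $r=3$ and $0.81$ for $r=5$. Hence
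$$\Lambda_3(\tfrac13)\ge\frac19-\frac{e^{-0.25}}{12}>0.0462,\qquad \Lambda_5(\tfrac15)\ge\frac1{25}-\frac{0.2527\,e^{-0.81}}{2\pi}>0.022.\qquad∎$$

**Theorem 5.3.** *Assume the Unique Games Conjecture, and fix $\eta>0$. On weighted $\eta$-diffuse graphs, with $k$ part of the input, it is NP-hard to find a $k$-set with $\Gamma(S)\ge0.957\,\Gamma^*$. It is also NP-hard to find a $k$-set with $H(S)\le1.16\,H^*$.*

*Proof.* Take $Q$ from Lemma 5.1 with $\xi$ sufficiently small, and let $N=|Y|\ge\xi^{-2}$. In the No case, a set of density $x$ has $Q$-cut at most $N(x-\Lambda_r(x)+\xi)$.

For the reduction, take $r=5$, the graph $\mathcal G(Q,1/2)$, and $k=1+\lceil(1/5+\xi)N\rceil$. By Lemma 2.4, the graph is $3\xi^2$-diffuse and $H_{u^*}=9/4$. Also $d=2N$ and $\pi(Y)=3/4$.

In the Yes case, select the hub, $I$, and $Y_{\rm bad}$. The remaining vertices have stationary mass at most $3/5$. Each steps into the selected set with probability at least
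$$\frac{1/2+(1-\xi)/4}{3/2}=\frac12-O(\xi).$$
Lemma 2.1 gives $H^*\le6/5+O(\xi)$, so $\Gamma^*\ge1.05-O(\xi)$.

In the No case, enlarge any $k$-set until it consists of the hub and exactly $k$ vertices of $Y$. Its complement has stationary mass $3/5-O(\xi)$. By Lemma 5.2, its cut has weight at most $N(0.4+0.178+O(\xi))$. Lemma 2.1 gives
$$\Gamma^*\le\frac94-\frac{0.72}{0.578}+O(\xi)<1.0044+O(\xi).$$
Since $0.957\cdot1.05=1.00485$, a $0.957$-approximate set distinguishes the two cases.

For the value, take $r=3$, the graph $\mathcal G(Q,0)$, and $k=\lceil(2/3+\xi)N\rceil$. The graph is connected, and it is $4\xi$-diffuse by Lemma 2.3. In the Yes case, selecting $(Y\setminus I)\cup Y_{\rm bad}$ gives $H^*\le1/3+O(\xi)$. In the No case, apply the cut bound to the complement of an optimal set. Lemmas 2.1 and 5.2 give
$$H^*\ge\frac{1/9}{1/3-0.0462}-O(\xi)>0.3869-O(\xi).$$
Since $1.16/3<0.3867$, a $1.16$-approximate set distinguishes the two cases. ∎

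In these instances, $k$ is proportional to $n$. To obtain $k\ll n$, attach polynomially many leaves to one vertex, with sufficiently small inverse-polynomial total weight. For a set containing an original vertex, the leaves change (2) negligibly, because all original resistances are polynomially bounded. A set containing only leaves has very large GWC by Lemma 2.1. Both factors therefore remain hard on weighted graphs with $k\le n^c$, for every fixed $c>0$.

## 6 Related Work

Several objectives close to GWC are known to have diminishing returns, and so admit greedy algorithms. They include absorbing random-walk centrality [18], the survey objective on Gaussian random fields [19], prediction error on Gaussian free fields [20], and current-flow group closeness [21]. Yalamanchili and Bhaskara [22] recently gave bicriteria algorithms for related resistance objectives. For MinGWC itself, the strongest published results we know are the exact NP-hardness and the greedy guarantee of [1].

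Hidden partitions are the standard tool for query lower bounds in submodular maximization [6, 7]. Horel and Singer [23] study general set functions whose values carry relative errors. Our oracle gives more information, since it also approximates each marginal gain, and our instances must come from graphs.

The Gaussian quantity $\Lambda_r$ also governs the hardness of cardinality-constrained cut and vertex-cover problems [14, 24]. Lemma 5.1 adapts that known machinery. The contribution of Section 5 is to transfer it to hitting times.

## 7 Conclusion

In this paper, we bounded how far the guarantees for MinGWC can be improved. With polynomially many queries to estimates with worst-case errors, no algorithm asymptotically exceeds $8/9$ of the optimal reduction or beats a factor $2$ on the optimal value. We attained both constants in the limit on diffuse graphs, the second up to a vanishing additive term. Under the Unique Games Conjecture, the ratios $0.957$ and $1.16$ are NP-hard even with full access to a weighted graph.

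We have not determined whether $8/9$ and $2$ are attainable on all graphs. Nor have we determined whether reading the edges allows a polynomial-time algorithm to beat them.
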